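# Joint law of eigenvalues and eigenvector overlaps of large complex Gaussian time-lagged correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=XAX^*$, where $X$ is an $N\times T$ complex Gaussian matrix with $N\asymp T$. The deterministic matrix $A$ has bounded norm and stays away from complex multiples of Hermitian matrices; it may be non-normal and singular. Nowak and Tarnowski used planar diagrams to predict the limiting eigenvalue density of $Y$ and the mean self-overlap of its eigenvectors. We derive an exact formula for the joint density of a non-zero eigenvalue and its self-overlap. We then find its asymptotics at non-zero bulk points, with error $O(N^{-1/2}\log^3N)$. This proves both predictions pointwise in the bulk and shows that the rescaled overlap has limiting density $x^{-3}e^{-1/x}$. When $N/T$ and the mixed moments of $A$ converge, the mean joint law converges in total variation away from the origin. The results cover lagged correlation matrices with any lag $\tau\ge1$ such that $\tau/T\to\beta<1$.

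## 1 Introduction

When $N$ signals are recorded at $T$ instants, their mutual influence after a delay $\tau$ is measured by the matrix $C^\tau_{ij}=(T-\tau)^{-1}\sum_{t\le T-\tau}x_{it}\bar x_{j,t+\tau}$. To read structure from its spectrum, one has to know what pure noise produces. For complex Gaussian white noise, $C^\tau$ is an instance of
$$Y=XAX^*,$$
where $X$ is $N\times T$ with independent centred circular Gaussian entries of variance $1/T$, and $A$ is deterministic. Such matrices are in general not normal, so a benchmark should describe both the position of the eigenvalues and their sensitivity. For a simple eigenvalue $\lambda_i$ with unit left and right eigenvectors $L_i,R_i$, the squared condition number is the self-overlap $O_{ii}=|L_i^*R_i|^{-2}$ of Chalker and Mehlig [2].

Earlier work approaches this problem from four sides.

(i) *Planar diagrams.* Following Jarosz's treatment of lagged matrices [3], Nowak and Tarnowski [1] derived an equation for the quaternionic Green's function of $Y$ with arbitrary $A$. Its diagonal entry predicts the eigenvalue density. Its off-diagonal entry predicts the mean overlap, by the rule of [4, 5]. The derivation is not a proof of convergence, and it does not give the distribution of $O_{ii}$.

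(ii) *Hermitization.* Bose and Hachem [6] proved weak convergence of the eigenvalue distribution when $A$ is the cyclic shift. Yao and Yuan [7] treated non-cyclic shifts and allowed growing lags. Weak convergence is now also known for general polynomials in Gaussian and other independent-entry matrices [8, 9]. These theorems give neither pointwise densities nor overlaps.

(iii) *Distributions of overlaps.* Bourgade and Dubach [10] and Fyodorov [11] found the law $x^{-3}e^{-1/x}$ for the complex Ginibre ensemble. It was extended to the spherical and truncated unitary ensembles [12] and to matrices with independent entries [13, 14]. Mean overlaps have been computed for elliptic and deformed Ginibre matrices [15, 16]. None of these models includes $XAX^*$ with general $A$.

(iv) *Counting formulas.* The incomplete Schur decomposition [17, 11] expresses eigenvalue intensities through determinants. Fyodorov [18] developed a Kac–Rice version and proposed extending it to both eigenvectors at once.

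In this paper we determine the joint law of $(\lambda_i,O_{ii})$ for $XAX^*$. The two predictions of [1] are its zeroth and first moments in the overlap. Section 2 states the assumptions and results. Section 3 derives an exact formula by fixing both eigenvectors, in the spirit of (iv), and applying the known bosonization identity [19]. Section 4 contains the asymptotic analysis. Section 5 treats lagged matrices of arbitrary depth, and Section 6 concludes. Two technical arguments are placed in the appendices.

*Notation.* We write $r=N/T$, $\operatorname{tr}=T^{-1}\operatorname{Tr}$ and $|B|^2=B^*B$. A small matrix multiplying a block matrix is tensored with the identity, and $(B;B')$ is a block column. The positive constants $c,C$ may change from line to line. In Theorem 1 and its proof they depend only on the parameter $\kappa$ below.

## 2 The quaternionic equation and the joint law

### 2.1 Scalar form of the equation

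Fix $\kappa\in(0,1)$ and assume
$$\|A\|\le\kappa^{-1},\qquad \operatorname{tr}A^*A-|\operatorname{tr}A^2|\ge\kappa,\qquad \kappa\le r\le\kappa^{-1}.\tag{1}$$
The middle quantity vanishes exactly when $A$ is a complex multiple of a Hermitian matrix. Then $Y$ is normal, so some condition of this kind is needed. It implies
$$\operatorname{tr}|xA+x'A^*|^2\ge\kappa(|x|^2+|x'|^2),\qquad x,x'\in\mathbb C.\tag{2}$$

For $\gamma\in\mathbb C$ and $s>0$ with $s\ge|\gamma|^2$, put $\eta=(s-|\gamma|^2)^{1/2}$ and
$$K=1-\gamma A-\bar\gamma A^*+sA^*A,\qquad \tilde K=1-\gamma A-\bar\gamma A^*+sAA^*,$$
$$F(\gamma,s)=\operatorname{tr}\log K+2\operatorname{Re}(\gamma z)-r\log s .$$
With $B=A-\bar\gamma/s$ we have $K=sB^*B+\eta^2/s$ and $\tilde K=sBB^*+\eta^2/s$. So $K$ and $\tilde K$ are isospectral and bounded below by $\eta^2/s$. The critical points of $F$ solve
$$\operatorname{tr}K^{-1}A=z,\qquad s\operatorname{tr}K^{-1}A^*A=r.\tag{3}$$
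Since $\operatorname{tr}\log K=\operatorname{tr}\log\tilde K$ identically, they also solve (3) with $\tilde K,AA^*$ in place of $K,A^*A$.

The *bulk* $\Omega$ is the set of $z\ne0$ for which (3) has a solution with $\eta>0$. By Lemma 1 below, $\Omega$ is open and this solution is unique and smooth in $z$. On $\Omega$ define
$$\rho(z)=\frac{\partial_{\bar z}\gamma}{\pi r},\qquad O(z)=\frac{\eta^2}{\pi r^2},\qquad \mu(z)=\frac{O(z)}{\rho(z)}.\tag{4}$$

The functions $\rho$ and $O$ are the predictions of [1]. Indeed, let $\mathcal A=\operatorname{diag}(A,A^*)$. The equation of [1] for $G=\begin{pmatrix}g&i\bar v\\ iv&\bar g\end{pmatrix}$, with the regulator set to zero, says that $U=rG$ is a critical point of
$$f_2(U)=zU_{11}+\bar zU_{22}+T^{-1}\log\det(1-U\mathcal A)-r\log\det U .$$
Block elimination for invertible $A$, followed by continuity, gives
$$\det(1-U\mathcal A)=\det\big(1-U_{11}A-U_{22}A^*+(\det U)A^*A\big).\tag{5}$$
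For $v\neq0$ that equation is therefore (3), with $\gamma=rg$ and $\eta=r|v|$.

### 2.2 Main results

**Theorem 1.** *Assume (1) and $T\ge T_0(\kappa)$. The non-zero eigenvalues of $Y$ are almost surely simple, and the measure*
$$\frac1N\,\mathbb E\sum_{\lambda_i\ne0}\delta_{(\lambda_i,\;N/O_{ii})}$$
*has a continuous density $p_N(z,t)$ on $(\mathbb C\setminus\{0\})\times(0,N)$. Let $z\in\Omega$ satisfy $\eta^2\ge\kappa$ and $s\le\kappa^{-1}$. Then $c\le\rho,\mu\le C$, and for all $0<t<N$,*
$$\big|p_N(z,t)-\rho\,\mu^2\,t\,e^{-\mu t}\big|\le C\,\frac{\log^3N}{\sqrt N}\;t\,e^{-ct}.\tag{6}$$

The factor $t$ in the error controls the whole heavy tail of $O_{ii}$. The mean eigenvalue density is $\rho_N=\int p_N\,dt$. The correlator of [1], which is the density of $N^{-2}\mathbb E\sum_iO_{ii}\delta_{\lambda_i}$, is $O_N=\int p_N\,dt/t$. Hence (6) gives
$$|\rho_N(z)-\rho(z)|+|O_N(z)-O(z)|\le CN^{-1/2}\log^3N .$$
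Moreover, given an eigenvalue at $z$, the law of $O_{ii}/(N\mu(z))$ is within the same total variation distance of $x^{-3}e^{-1/x}dx$.

The second result shows that the bulk accounts for all the limiting spectrum outside the origin. We set $p_N=0$ for $t\ge N$.

**Theorem 2.** *Let a sequence $A=A_T$ satisfy (1) with fixed $\kappa$. Suppose that $N/T\to r$, and that all mixed moments of $A,A^*$ converge to those of an element $\mathsf a$ of a tracial von Neumann algebra. Define $\Omega,\rho,O,\mu$ from $(\mathsf a,r)$, and let $\operatorname{rk}\mathsf a$ be the trace of the support projection of $\mathsf a$. Then*
$$\int_\Omega\rho\,d^2z=\min(1,\operatorname{rk}\mathsf a/r),$$
*and $\rho_N\to\rho$, $O_N\to O$ locally uniformly on $\Omega$. For every $\epsilon>0$,*
$$\int_{|z|>\epsilon}\int_0^\infty\big|p_N(z,t)-\mathbf 1_\Omega\,\rho\,\mu^2te^{-\mu t}\big|\,dt\,d^2z\to0 .\tag{7}$$
*If $\operatorname{rank}A/T\to\operatorname{rk}\mathsf a$, one may take $\epsilon=0$.*

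### 2.3 Stability of the solution

Fix a solution of (3) with $\eta^2\ge\kappa$ and $s\le\kappa^{-1}$, and put $F_*=F(\gamma,s)$. Then $c\le K,\tilde K\le C$ and $|z|\le C$. Replacing $(A,z,\gamma)$ by $(e^{i\phi}A,e^{i\phi}z,e^{-i\phi}\gamma)$, *we take $\gamma$ real at this solution*. Direct multiplication gives
$$\mathcal N:=\begin{pmatrix}1-\gamma A&\eta A^*\\-\eta A&1-\gamma A^*\end{pmatrix},\qquad \mathcal N^*\mathcal N=\operatorname{diag}(K,\tilde K).\tag{8}$$
From $\operatorname{tr}K^{-1}K=1$ and (3) we get $k:=\operatorname{tr}K^{-1}=1-r+2\gamma\operatorname{Re}z$.

Let $(\ell_1,\ell_2,\ell_3)=(A,A^*,-A^*A)$, $\ell_\xi=\sum_j\xi_j\ell_j$ and $P_\zeta=\zeta_0+\zeta_1A-\zeta_2A^2$. Define two Hermitian forms on $\mathbb C^3$:
$$\mathcal H(\xi)=\frac r{s^2}|\xi_3|^2-\operatorname{tr}K^{-1}\ell_\xi^*K^{-1}\ell_\xi ,$$
$$\mathcal E(\zeta)=(2k-1+r)|\zeta_0|^2+2\operatorname{Re}(\bar\zeta_0\zeta_1z)+\frac r{s^2}|\zeta_2|^2-\operatorname{tr}K^{-1}P_\zeta^*\tilde K^{-1}P_\zeta .$$
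The matrix of $\mathcal H$ is the Hessian of $F$ in $(\gamma,\bar\gamma,s)$ with its first two rows exchanged. Put $\mathfrak h=\det\mathcal H$ and $\mathfrak m=-\det(\mathcal H|_{\xi_2=0})$.

**Lemma 1.** *Each of $\mathcal H$ and $-\mathcal E$ has two eigenvalues below $-c$ and one above $c$. We have $c\le\mathfrak h,\mathfrak m\le C$ and*
$$\det\mathcal E=-\eta^2\mathfrak h,\qquad \det(\mathcal E|_{\zeta_0=0})=-\mathfrak m,\qquad \rho=\frac{\mathfrak m}{\pi r\mathfrak h},\qquad \mu=\frac{\eta^2\mathfrak h}{r\mathfrak m}.\tag{9}$$
*The function $\Psi(z,s')=\max_{|\gamma'|^2\le s'}F(\gamma',s')$ is convex in $\log s'$. Its unique minimizer is $s$, and $\gamma$ is the unique maximizer of $F(\cdot,s)$.*

*Proof.* For $x=(\xi_1A;\ \zeta_0+\chi A)$ we have $\mathcal N^*x=(\ell_\xi;P_\zeta)$, where
$$\xi_2=-\eta\zeta_0,\quad \xi_3=\gamma\xi_1+\eta\chi,\quad \zeta_1=\chi-\gamma\zeta_0,\quad \zeta_2=\gamma\chi-\eta\xi_1 .$$
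By (8), $x^*x=\ell_\xi^*K^{-1}\ell_\xi+P_\zeta^*\tilde K^{-1}P_\zeta$. By (3),
$$\operatorname{tr}K^{-1}x^*x=k|\zeta_0|^2+2\operatorname{Re}(\bar\zeta_0\chi z)+\tfrac rs(|\xi_1|^2+|\chi|^2).$$
Using $|\xi_3|^2+|\zeta_2|^2=s(|\xi_1|^2+|\chi|^2)$ and the value of $k$, we obtain
$$\mathcal E(\zeta)=-\mathcal H(\xi).$$
At $\zeta_0=0$ the map $(\zeta_1,\zeta_2)\mapsto(\xi_1,\xi_3)$ has determinant $1$. Together with $\xi_2=-\eta\zeta_0$, this gives the first two identities in (9).

By (2), $\mathcal H\le-c$ on $\{\xi_3=0\}$. Also $\mathcal E(0,1,0)\le-c$, so $\mathcal H\ge c$ on a line in $\{\xi_2=0\}$. The eigenvalue bounds and the bounds on $\mathfrak h,\mathfrak m$ follow.

The implicit function theorem now applies to (3) and gives $\partial_{\bar z}\gamma=-(\mathcal H^{-1})_{11}$. This equals $\mathfrak m/\mathfrak h$, because $\mathcal H(\xi)=\mathcal H(\bar\xi_2,\bar\xi_1,\bar\xi_3)$. This proves (9).

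For $U\in\sqrt{s'}\,U(2)$, Fischer's inequality for the diagonal blocks of $|1-U\mathcal A|^2$ gives
$$2\operatorname{Re}f_2(U)\le F(U_{11},s')+F(\bar U_{22},s').$$
By (5), equality holds on $\sqrt{s'}\,SU(2)$. Thus $\Psi$ is the maximum of $\operatorname{Re}f_2$ over $\sqrt{s'}\,U(2)$, and it is convex in $\log s'$ by the three circles theorem.

Finally, $F$ is strictly concave in its first variable by (2), so $\gamma$ is the unique maximizer. Near $s$ the function $\Psi(z,\cdot)$ is smooth. Its derivative vanishes at $s$, and its second derivative is positive by the signature of $\mathcal H$. Convexity makes $s$ the unique minimizer. ∎

The lemma also holds for the operator $\mathsf a$ of Theorem 2. Only the convexity needs a comment. The inequality
$$K((1-\nu)\gamma',s')\ge(1-\nu)K(\gamma',s'),\qquad 0<\nu<1,$$
shows that $\Psi$ is uniformly approximated by maxima over smaller discs. So $\Psi$ for $\mathsf a$ is the pointwise limit of $\Psi$ for $A_T$.

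## 3 The joint density at finite size

Let $\mathcal P(z,q)$ be the intensity of the points $(\lambda_i,1/O_{ii})$, so that $p_N(z,t)=N^{-2}\mathcal P(z,t/N)$. Throughout, $z\ne0$ and $0<q<1$.

### 3.1 Fixing both eigenvectors

Put $R=e_1$, $L=\sqrt q\,e_1+\sqrt{1-q}\,e_2$ and $\mathcal V=\{M: MR=0,\ L^*M=0\}$. For $M\in\mathcal V$, let $\det'M$ be the determinant of $M:R^\perp\to L^\perp$ in orthonormal bases.

First let $W$ be a random matrix whose Lebesgue density $\varphi$ is invariant under unitary conjugation. The incomplete Schur decomposition brings $W$ to the form $\begin{pmatrix}z&h^*\\0&W_1\end{pmatrix}$. Its Jacobian is $|\det(W_1-z)|^2$, and the right eigenvector contributes the volume $\pi^{N-1}/(N-1)!$ of projective space (see [11]).

The left eigenvector $(1;l)$ satisfies $h^*=-l^*(W_1-z)$, and $q=(1+\|l\|^2)^{-1}$. Passing from $h$ to $l$ gives a second factor $|\det(W_1-z)|^2$. By invariance we may rotate $l$ to the first coordinate axis, and $dl$ becomes $\frac{\pi^{N-1}}{(N-2)!}(1-q)^{N-2}q^{-N}dq$.

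The projection $L^\perp\to R^\perp$ has real Jacobian $q$. So for $M=W-z\in\mathcal V$ we have $dW_1=q^{N-1}dM$ and $|\det(W_1-z)|^2=q|\det'M|^2$. Therefore
$$\mathcal P(z,q)=\frac{\pi^{2N-2}\,q(1-q)^{N-2}}{(N-1)!\,(N-2)!}\int_{\mathcal V}\varphi(M+z)\,|{\det}'M|^4\,dM .\tag{10}$$
The integral is the density at $0$ of the $\mathcal V^\perp$-component of $W-z$, weighted by $|\det'|^4$ of the $\mathcal V$-component. Appendix A shows that (10) holds for $Y$ in this form, although $Y$ need not have a density. It also proves the first assertion of Theorem 1.

### 3.2 A duality formula

Let $\tilde X$ be $n\times T$ with the same entry law as $X$. For $Z=\operatorname{diag}(z_1,\dots,z_4)$ and $\mathbb B=\operatorname{diag}(B_1,\dots,B_4)$,
$$\mathbb E\prod_{j=1}^4\det(z_j-\tilde XB_j\tilde X^*)=\frac{\prod_{j=0}^3(n+j)!}{12\,T^{4n}}\int_{U(4)}e^{T\operatorname{Tr}ZU}\,\frac{\det(1-U\mathbb B)}{(\det U)^n}\,dU ,\tag{11}$$
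where $dU$ is normalized Haar measure. By Cauchy's theorem, $U(4)$ may be replaced by any positive multiple of it.

This is a case of bosonization [19], and we recall the proof. Write the $j$-th determinant as a Berezin integral over $\psi_j,\bar\psi_j$, and put $Q_{ij}=\bar\psi_j\cdot\psi_i$. The Gaussian average of the integrand is
$$e^{\operatorname{Tr}ZQ}\det\Big(1+T^{-1}\sum_j\bar\psi_j\psi_j^{\mathsf T}\otimes B_j\Big)^{-1}=e^{\operatorname{Tr}ZQ}\det(1-Q\mathbb B/T)=:h(Q),$$
as one sees by expanding the logarithms. Replacing $Q$ by $UQ$ multiplies the Berezin integral by $(\det U)^n$. We may therefore replace $h(Q)$ by
$$\int h(UQ)(\det U)^{-n}dU=(\det Q)^n\int h(U)(\det U)^{-n}dU .$$
This gives (11) up to a constant. The constant is fixed by taking $\mathbb B=0$ and using $\int e^{\operatorname{Tr}U}(\det U)^{-n}dU=\prod_{j=0}^3j!/(n+j)!$.

### 3.3 The exact formula

Let $u=X^*R$, $y=X^*L$ and $w=(u;y)$. Then $w$ is Gaussian with covariance $\Sigma/T$, where $\Sigma=\begin{pmatrix}1&\sqrt q\\ \sqrt q&1\end{pmatrix}$. Let $X_2$ consist of the last $n=N-2$ rows of $X$; it is independent of $w$. Put
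$$\mathcal Q(w)=(u^*Au,\ y^*Ay,\ y^*Au),\qquad \mathbf z=(z,z,z\sqrt q),\qquad E=[Au,\ A^*y],\qquad \Gamma=E^*E .$$
The matrix $M=Y-z$ lies in $\mathcal V$ exactly when $\mathcal Q(w)=\mathbf z$ and $X_2E=0$.

The three coordinates $\mathcal Q-\mathbf z$ are linear in the orthonormal coordinates $M_{11},M_{21},L^*Me_2$, with real Jacobian $(1-q)^2$. Given $w$, the density of $X_2E$ at $0$ is $(T/\pi)^{2n}(\det\Gamma)^{-n}$. Given also $X_2E=0$, the matrix $X_2$ has the law of $\tilde X\Pi$, where $\Pi$ is the orthogonal projection onto $\ker E^*$.

To compute $\det'M$, use the rows $R^*,e_3^*,\dots$ and the columns $L,e_3,\dots$. This gives
$$(1-q)|{\det}'M|=\big|m\det(X_2A'X_2^*-z)\big|,\qquad m=u^*Ay-z\sqrt q,\quad A'=A-m^{-1}Ayu^*A .$$
We apply (11) with $Z=\operatorname{diag}(z,z,\bar z,\bar z)$, $B_1=B_2=\Pi A'\Pi$ and $B_3=B_4=B_1^*$. Define
$$\mathcal A_4=\operatorname{diag}(A,A,A^*,A^*),\qquad J=1_4\otimes E,\qquad \mathsf m=\operatorname{diag}(m,m,\bar m,\bar m),$$
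$$V=\operatorname{diag}(Ay,Ay,A^*u,A^*u),\qquad V'=\operatorname{diag}(A^*u,A^*u,Ay,Ay),$$
$$\mathcal B(U,w)=\det\begin{pmatrix}1-U\mathcal A_4&J&UV\\-J^*&0&0\\-V'^*&0&\mathsf m\end{pmatrix}.$$
Eliminating $\mathsf m$ replaces $A$ by $A'$. Bordering by $J$ compresses to $\ker J^*$ and produces the factor $\det J^*J$. Hence
$$\mathcal B=|m|^4(\det\Gamma)^4\det(1-U\mathbb B).$$
The function $\mathcal B$ is a polynomial of degree at most $24$ in $(w,\bar w)$, and the case $m=0$ follows by continuity.

Finally we use the Wishart integral over positive $2\times2$ matrices, with $dS=dS_{11}\,dS_{22}\,d^2S_{21}$:
$$(\det\Gamma)^{-N-2}=\frac{T^{2N+4}}{\pi\,N!\,(N+1)!}\int_{S>0}(\det S)^Ne^{-Tw^*\mathcal A^*S\mathcal Aw}\,dS .$$
All factorials cancel, and Tonelli's theorem gives the following.

**Proposition 2.** *Assume (1) and $T\ge T_0(\kappa)$. For $z\neq0$ and $0<q<1$,*
$$\mathcal P(z,q)=\frac{\pi T^8}{12}\,q(1-q)^{N-4}\int_{S>0}(\det S)^N\,\mathbb E\Big[\delta(\mathcal Q(w)-\mathbf z)\,e^{-Tw^*\mathcal A^*S\mathcal Aw}\,I(w)\Big]dS,\tag{12}$$
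*where $I(w)=\int_{U(4)}e^{T\operatorname{Tr}ZU}(\det U)^{2-N}\mathcal B(U,w)\,dU\ge0$.*

## 4 Large size asymptotics

Let $z$ be as in Theorem 1, and put $\varepsilon=T^{-1/2}\log T$.

### 4.1 Integrating out the Gaussian vector

For $\theta\in\mathbb C^3$ let
$$\Xi(\theta)=\begin{pmatrix}\theta_1A+\bar\theta_1A^*&\bar\theta_3A^*\\ \theta_3A&\theta_2A+\bar\theta_2A^*\end{pmatrix},$$
so that $w^*\Xi(\theta)w=2\operatorname{Re}(\theta\cdot\mathcal Q(w))$, with the bilinear dot product. We have $\|\Xi\|\le C|\theta|$, and $\operatorname{tr}\Xi^2\ge2\kappa|\theta|^2$ by (2). Consequently
$$\Xi(\theta)\text{ has at least }cT\text{ eigenvalues of modulus at least }c|\theta|.\tag{13}$$

For $\Lambda\in\mathbb C^3$ put
$$\mathbb K=\Sigma^{-1}-\Xi(\Lambda)+\mathcal A^*S\mathcal A,$$
$$\mathcal F(\Lambda,S,q)=T^{-1}\log\det\mathbb K+2\operatorname{Re}(\Lambda\cdot\mathbf z)+(1-r)\log(1-q)-r\log\det S .$$
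Let $\mathcal F_\theta$ be obtained by replacing $\mathbb K$ with $\mathbb K-i\Xi(\theta)$ and adding $2i\operatorname{Re}(\theta\cdot\mathbf z)$. This is the analytic continuation of $\mathcal F$ in the six real coordinates of $\Lambda$. Let $\langle\cdot\rangle$ be the Wick expectation in $w$ with covariance $T^{-1}(\mathbb K-i\Xi(\theta))^{-1}$.

On $\{\mathcal Q=\mathbf z\}$ we have $w^*\Xi(\Lambda)w=2\operatorname{Re}(\Lambda\cdot\mathbf z)$. Insert this in (12) and apply Fourier inversion. For any choice $\Lambda=\Lambda(S,q)$ with $\mathbb K>0$, we get
$$\mathcal P(z,q)=\frac{\pi T^8q}{12(1-q)^4}\Big(\frac T\pi\Big)^6\int_{S>0}\int_{\mathbb C^3}e^{-T\mathcal F_\theta}\,\langle I\rangle\,d\theta\,dS .\tag{14}$$
Applying (13) to the eigenvalues of $\mathbb K^{-1/2}\Xi\,\mathbb K^{-1/2}$ gives
$$|e^{-T\mathcal F_\theta}|\le e^{-T\mathcal F}\big(1+c|\theta|^2/\|\mathbb K\|^2\big)^{-cT}.\tag{15}$$

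### 4.2 The unitary integral

We take the contour $\sqrt s\,U(4)$ in $I$. With $2\times2$ blocks, write
$$U=\begin{pmatrix}U_+&-b\\ b'&U_-\end{pmatrix},\qquad f(U)=\operatorname{Tr}ZU+T^{-1}\log\det(1-U\mathcal A_4)-r\log\det U .$$
Let $\mathcal M=\{U_\pm=\gamma,\ b'=b^*,\ b\in\eta\,U(2)\}\subset\sqrt s\,U(4)$.

**Lemma 3.** *For $U\in\sqrt s\,U(4)$,*
$$\operatorname{Re}f(U)\le2F_*-c\operatorname{dist}(U,\mathcal M)^2,\tag{16}$$
$$\big|e^{T\operatorname{Tr}ZU}(\det U)^{2-N}\langle\mathcal B(U,\cdot)\rangle\big|\le T^C(1+\|\mathbb K^{-1}\|)^{12}\,e^{2TF_*-cT\operatorname{dist}(U,\mathcal M)^2}.\tag{17}$$

*Proof.* Let $H=|1-U\mathcal A_4|^2$ and $H_0=\operatorname{diag}(K,K,\tilde K,\tilde K)$. The inequality $\log(1+x)\le x-cx^2$ holds on $[-1,C]$. Applied to the eigenvalues of $H_0^{-1/2}(H-H_0)H_0^{-1/2}$, it gives
$$\operatorname{tr}\log H\le\operatorname{tr}\log H_0+\operatorname{tr}H_0^{-1}(H-H_0)-c\operatorname{tr}(H-H_0)^2 .\tag{18}$$
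If $A_j$ denotes the $j$-th block of $\mathcal A_4$, then
$$(H-H_0)_{ij}=-(U_{ij}-\gamma\delta_{ij})A_j-(\bar U_{ji}-\gamma\delta_{ij})A_i^* .$$
By (3), the linear term in (18) equals $-2\operatorname{Re}\operatorname{Tr}Z(U-\gamma)$. By (2),
$$\operatorname{tr}(H-H_0)^2\ge c\big(\|U_+-\gamma\|^2+\|U_--\gamma\|^2+\|b'-b^*\|^2\big).$$
Since $bb^*=s-U_+U_+^*$ and $\eta^2\ge\kappa$, the right side is at least $c\operatorname{dist}(U,\mathcal M)^2$. This proves (16).

For $\|w\|\le1$, Fischer's inequality gives
$$|\mathcal B|^2\le C\det(H+JJ^*+V'V'^*)\le CT^{12}\det(H+T^{-1}),$$
because the added matrix has rank at most $12$. Replacing $H$ by $H+T^{-1}$ changes the right side of (18) by $O(1/T)$. The polynomial $\mathcal B$ has at most $T^C$ monomials. Each coefficient is at most $C\sup_{\|w\|\le1}|\mathcal B|$, since a monomial involves at most $24$ coordinates. Wick's formula and $\|(\mathbb K-i\Xi)^{-1}\|\le\|\mathbb K^{-1}\|$ now give (17). ∎

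By (8), $1-U\mathcal A_4$ has a bounded inverse within distance $c$ of $\mathcal M$. There $f$ is locally holomorphic with bounded derivatives. We use the holomorphic coordinates
$$b,\qquad x_1=b^{-1}U_+b,\qquad x_2=U_-,\qquad x_3=b'b+x_2x_1 .$$
Conjugating $U$ by $\operatorname{diag}(b,1)$ and eliminating as in (5) gives $\det U=\det x_3$ and
$$f=\operatorname{Tr}(zx_1+\bar zx_2)+T^{-1}\log\det(1-x_1\otimes A-x_2\otimes A^*+x_3\otimes A^*A)-r\log\det x_3 .\tag{19}$$
On $\mathcal M$ we have $x=(\gamma,\gamma,s)$. So every point of $\mathcal M$ is critical for $f$, with value $2F_*$.

**Lemma 4.** *There is $\omega$ with $|\omega|=1$, depending only on $A,N,z$, such that whenever $\sqrt q+|\theta|+\|\mathbb K-\operatorname{diag}(K,\tilde K)\|\le C\varepsilon$,*
$$\langle I\rangle=\frac{6\,\eta^4\mathfrak h^2}{\pi T^6}\,e^{2TF_*}\big(\omega+O(T\varepsilon^3)\big).$$

*Proof.* By (17), we may restrict to $\operatorname{dist}(U,\mathcal M)\le\varepsilon$. There $\mathcal B=\det(1-U\mathcal A_4)\,\Delta$, where
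$$\Delta=\det\Big(\operatorname{diag}(0_8,\mathsf m)+[J,V']^*(1-U\mathcal A_4)^{-1}[J,UV]\Big).$$

*The value of $\langle\Delta\rangle$.* Up to constants of size $O(\sqrt q)$, the entries of this $12\times12$ matrix are sesquilinear forms in $w$ of bounded norm. By Wick's formula, the expectation of a product of such forms is the product of their expectations plus $O(1/T)$. Also, $\Delta$ is invariant under conjugation of $U$ by $U(2)\oplus1$, which acts simply transitively on $\mathcal M$.

Hence $\langle\Delta\rangle=\Delta_0+O(\varepsilon)$. Here $\Delta_0$ is the determinant of the matrix of means at the point $b=\eta$ of $\mathcal M$, with $q=0$ and covariance $T^{-1}\operatorname{diag}(K,\tilde K)^{-1}$.

This matrix splits into two identical copies, belonging to the indices $\{1,3\}$ and $\{2,4\}$. In each of them $1-U\mathcal A_4$ becomes $\mathcal N$. Forms coupling $u$ to $y$, including $m$, have mean zero. So each copy splits into a $u$-block and a $y$-block, both $3\times3$. The $u$-block has entries $\operatorname{tr}K^{-1}\mathsf r_i\mathcal N^{-1}\mathsf c_j$, where
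$$\mathsf r_{1,2,3}=(A^*,0),\ (A,0),\ (0,A^*),\qquad \mathsf c_{1,2,3}=(A;0),\ (-\eta A^*;\gamma A^*),\ (0;A).$$

Replace the columns by $\mathsf c_1-\gamma\mathsf c_3/\eta$, $-\mathsf c_2/\eta$ and $\mathsf c_3/\eta$. This divides the modulus of the determinant by $\eta^2$. By (8), $\mathcal N^{-1}$ maps the new columns to $(K^{-1}\ell_j;\psi_j)$ for some matrices $\psi_j$. The first two rows of the block are therefore $-\mathcal H_{1j}$ and $-\mathcal H_{2j}$. The first block row of $\mathcal N$ gives
$$\eta A^*\psi_j=(A,A^*,0)_j-(K+\gamma A^*-sA^*A)K^{-1}\ell_j .$$
By (3), the third row is then $(\gamma\mathcal H_{1j}+s\mathcal H_{3j})/\eta$.

So the $u$-block has determinant $\pm\eta s\mathfrak h$. The $y$-block is obtained by exchanging $A$ with $A^*$ and $\eta$ with $-\eta$. This leaves $\mathfrak h$ unchanged, because $\operatorname{tr}\log K=\operatorname{tr}\log\tilde K$. Thus $|\Delta_0|=(\eta s\mathfrak h)^4$.

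*The integral over $U$.* The volumes of $U(2)$ and $U(4)$ in the Hilbert–Schmidt metric are $(2\pi)^3$ and $(2\pi)^{10}/12$. Up to a constant phase,
$$dU=\frac{12}{(2\pi)^{10}}\frac{\prod dU_{ij}}{(\det U)^4}=\frac{12}{(2\pi)^{10}}\,\frac{d^4b}{(\det b)^2}\,\frac{d^{12}x}{(\det x_3)^4}.$$
The group $U(2)\oplus1$ fixes $x$ and multiplies $b$ on the left. Integrating over its orbits therefore gives $(2\pi)^3$.

What remains is an integral over a transversal slice of real dimension $12$. On it, the real part of the Hessian of $f$ is at most $-c$, by (16). By (19), the Hessian in $x$ is $\sum_{i,j=1}^2F''(x_{ij},x_{ji})$. Here $x_{ij}\in\mathbb C^3$ collects the $(i,j)$ entries, and $F''$ is the bilinear Hessian of $F$. Its determinant is $\pm\mathfrak h^4$.

Taylor expansion to second order shows that $\int e^{Tf}(\det U)^2\langle\Delta\rangle\,dU$ equals
$$\frac{12}{(2\pi)^{7}}\;s^{-4}\Big(\frac{2\pi}T\Big)^6\mathfrak h^{-2}\,(\eta s\mathfrak h)^4\,e^{2TF_*},$$
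up to a phase and a relative error $O(T\varepsilon^3)$. ∎

### 4.3 The non-compact variables

Let $d=\|\log\Sigma\|+\|\log(S/s)\|$. The next lemma turns the upper bound (16) into a lower bound on $\mathcal F$, valid for all $S$ and $q$.

**Lemma 5.** *For every $S>0$ and $0<q<1$ there is $\Lambda$ such that*
$$cT^{-1}e^{-Cd}\le\mathbb K\le Ce^{Cd},\qquad \mathcal F(\Lambda,S,q)\ge2F_*+c\min(d,d^2)-C/T .$$

*Proof.* Let $\Theta_1,\Theta_2$ be the $4\times4$ matrices equal to $(2d)^{-1}\log\Sigma$ and $(2d)^{-1}\log(S/s)$ on the indices $\{1,3\}$, and zero elsewhere. Put
$$\psi(t)=\max_{U_0\in\sqrt s\,U(4)}\operatorname{Re}f(e^{t\Theta_1}U_0e^{t\Theta_2}).$$
For complex $t$ this function is subharmonic and independent of $\operatorname{Im}t$. So it is convex on $\mathbb R$. By (16), $\psi(0)=2F_*$.

*Growth of $\psi$.* Take $U_0\in\mathcal M$ with $b=\eta\begin{pmatrix}0&1\\1&0\end{pmatrix}$, and let $h(t)=f(e^{t\Theta_1}U_0e^{t\Theta_2})$. Then $h'(0)=0$. For imaginary $t$ this curve lies in $\sqrt s\,U(4)$.

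The four quantities $U_{12}$, $U_{21}$, $U_{41}+\bar U_{14}$ and $U_{32}+\bar U_{23}$ vanish on $\mathcal M$. Along the imaginary direction, their derivatives at $0$ have moduli
$$\eta|(\Theta_1)_{13}|,\qquad \eta|(\Theta_2)_{31}|,\qquad \eta|(\Theta_1+\Theta_2)_{11}|,\qquad \eta|(\Theta_1+\Theta_2)_{33}| .$$
The off-diagonal entry of $\log\Sigma$ dominates its diagonal entries in modulus, and $\|\Theta_1\|+\|\Theta_2\|=1/2$. So these four numbers sum to at least $c$.

By (16), $\operatorname{Re}h(it)\le2F_*-ct^2$ for small real $t$. Hence $\operatorname{Re}h''(0)\ge c$, and $\psi(t)\ge\operatorname{Re}h(t)\ge2F_*+ct^2$ for $0\le t\le c$. Convexity gives
$$\psi(d)\ge2F_*+c\min(d,d^2).\tag{20}$$

*Choice of $\Lambda$.* Let $U=e^{d\Theta_1}U_0e^{d\Theta_2}$ now attain $\psi(d)$. Let $\hat\Lambda$ be $\Sigma^{-1}$ times the $\{1,3\}$ principal submatrix of $U$, and set
$$\Lambda=\big(\hat\Lambda_{11},\ \overline{\hat\Lambda_{22}},\ \hat\Lambda_{21}+\overline{\hat\Lambda_{12}}\big).$$
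Then $|\Lambda|\le Ce^{d}$, and
$$\hat\Lambda\mathcal A+\mathcal A^*\hat\Lambda^*=\Xi(\Lambda),\qquad \operatorname{Re}(\Lambda\cdot\mathbf z)=\operatorname{Re}(zU_{11}+\bar zU_{33}).$$
The $\{1,3\}$ block of $|e^{-d\Theta_1}(1-U\mathcal A_4)|^2$ is exactly $\mathbb K$. The $\{2,4\}$ block has the same form, with $S=s$, $q=0$ and some $\Lambda'$. Fischer's inequality gives
$$2\psi(d)\le\mathcal F(\Lambda,S,q)+\mathcal F(\Lambda',s,0).$$
The concave function $\mathcal F(\cdot,s,0)$ is critical at $(\gamma,\gamma,0)$, so it is at most $2F_*$. With (20), we get $\mathcal F(\Lambda,S,q)\ge2F_*+c\min(d,d^2)$.

Finally replace $\Lambda$ by $(1-\nu)\Lambda$, where $\nu=T^{-1}e^{-d}$. The new matrix $\mathbb K$ is at least $(1-\nu)\mathbb K+\nu\Sigma^{-1}$, and $\mathcal F$ decreases by at most $C/T$. ∎

### 4.4 Proof of Theorem 1

Call a contribution to $\mathcal P$ negligible if it is $O(qe^{-cTq})$. The main term will carry an additional factor $T^3$.

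For $d>\varepsilon$, take $\Lambda$ from Lemma 5. By (15) and (17), the $\theta$-integral in (14), multiplied by $(1-q)^{-4}$, is at most $T^C\exp(Cd-cT\min(d,d^2))$. We have $\min(d,d^2)\ge\max(q,\varepsilon^2)$, and $\{S:d\le x\}$ has volume at most $Ce^{4x}$. So this region is negligible.

For $d\le\varepsilon$, expand $\mathcal F$ in $(\Lambda,S,\sqrt q)$ around $((\gamma,\gamma,0),s,0)$. To first order, the lower left block of $\mathbb K$ is $-P_\zeta$ with $\zeta=(\sqrt q,\Lambda_3,S_{21})$. The second-order Taylor polynomial is therefore
$$\mathcal F^{(2)}=2F_*+\frac12\sum_{j=1}^2\mathcal H\big(\Lambda_j-\gamma,\ \bar\Lambda_j-\gamma,\ S_{jj}-s\big)+\mathcal E(\sqrt q,\Lambda_3,S_{21}).$$
It is uniformly concave in $\Lambda$, and we choose $\Lambda$ to be its maximizer. Then $\mathbb K=\operatorname{diag}(K,\tilde K)+O(\varepsilon)$. The continuation $\mathcal F^{(2)}_\theta-2F_*$ is a real quadratic form in $(\theta,S-s,\sqrt q)$. By the signatures in Lemma 1, it is at least $c(|\theta|^2+\|S-s\|^2+q)$.

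The region $|\theta|>\varepsilon$ is negligible by (15) and (17). For $|\theta|\le\varepsilon$, Lemma 4 applies, and replacing $\mathcal F_\theta$ by $\mathcal F^{(2)}_\theta$ costs a relative error $O(T\varepsilon^3)$. The resulting Gaussian integral extends to all $\theta$ and all Hermitian $S$ with negligible error.

Each $\mathcal H$ term is a real form of determinant $4\mathfrak h$ in $(\operatorname{Re}\Lambda_j,\operatorname{Im}\Lambda_j,S_{jj})$. It contributes $(2\pi/T)^{3/2}(4\mathfrak h)^{-1/2}$. By (9), the stationary value of $\mathcal E$ in $(\Lambda_3,S_{21})$ is $q\eta^2\mathfrak h/\mathfrak m=r\mu q$. So the $\mathcal E$ term contributes $(\pi/T)^2\mathfrak m^{-1}e^{-N\mu q}$.

The main term of (14) is thus
$$\omega\,\frac{\pi T^8q}{12}\cdot\frac{T^6}{\pi^6}\cdot\frac{6\eta^4\mathfrak h^2}{\pi T^6}\cdot\frac{2\pi^3}{T^3\mathfrak h}\cdot\frac{\pi^2e^{-N\mu q}}{T^2\mathfrak m}=\omega\,\frac{T^3\eta^4\mathfrak h}{\pi\mathfrak m}\,qe^{-N\mu q}=\omega\,N^3\rho\mu^2\,qe^{-N\mu q}.$$
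The total error is $O(T\varepsilon^3\cdot T^3qe^{-cTq})$. Since $\mathcal P\ge0$ at $q=1/N$, we must have $\omega=1+O(T\varepsilon^3)$. Setting $q=t/N$ gives (6). ∎

### 4.5 Proof of Theorem 2

On compact subsets of $\{s>|\gamma|^2\}$, the function $F$ of $A_T$ converges with all derivatives to that of $\mathsf a$. By Lemma 1 and the implicit function theorem, the solutions of (3) and the quantities (4) converge locally uniformly on $\Omega$. Theorem 1, with a smaller $\kappa$, then gives the convergence of $\rho_N$ and $O_N$. It also gives $p_N\to p:=\mathbf 1_\Omega\rho\mu^2te^{-\mu t}$ pointwise on $\Omega\times(0,\infty)$. Hence $\int(p-p_N)_+\to0$; here $p$ is integrable by Fatou's lemma.

Let $m_0=\min(1,\operatorname{rk}\mathsf a/r)$. Order the eigenvalues of $Y$ and the singular values $\sigma_i$ of $A$ by decreasing modulus, padding both lists with zeros. Weyl's inequality gives
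$$|\lambda_j|\le\|X\|^2\Big(\prod_{i\le j}\sigma_i\Big)^{1/j}.$$
If $\lim j/T>\operatorname{rk}\mathsf a$, a positive fraction of these $\sigma_i$ tend to zero, so $\lambda_j\to0$ in probability. Thus $\limsup\int_{|z|>\epsilon'}p_N\le m_0$ for every $\epsilon'>0$. Using $|p_N-p|=2(p-p_N)_++p_N-p$, we obtain
$$\limsup\int_{|z|>\epsilon'}|p_N-p|\le m_0-\int_{\Omega\cap\{|z|>\epsilon'\}}\rho .$$

Appendix B proves $\int_\Omega\rho\ge m_0$. Letting $\epsilon'\to0$ gives both $\int_\Omega\rho=m_0$ and (7). Under the rank assumption the same argument works with $\epsilon'=0$, because $Y$ has at most $\min(N,\operatorname{rank}A)$ non-zero eigenvalues. ∎

## 5 Overlaps of the lagged correlation matrix

The matrix $C^\tau$ corresponds to $A=\frac T{T-\tau}D$, where $D_{tt'}=\delta_{t+\tau,t'}$. Let $\tau\ge1$, $\tau/T\to\beta\in[0,1)$ and $N/T\to r\in(0,\infty)$, and put $\alpha=(1-\beta)^{-1}$.

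Condition (1) holds, since $\operatorname{tr}A^2=0$ and $\operatorname{tr}A^*A\to\alpha$. A word in $D,D^*$ describes a walk on $\mathbb Z$. Its normalized trace is $(1-j\tau/T)_+$ if the walk is closed with range of length $j$, and zero if it is not closed. So the mixed moments converge. As $D$ is a partial isometry, $\operatorname{rank}A/T\to1-\beta=\operatorname{rk}\mathsf a$. Theorem 2 therefore applies with $\epsilon=0$, and it remains to identify $\Omega$.

### 5.1 Short lags

For $\beta=0$ the operator $\mathsf a$ is a Haar unitary, and $k=\operatorname{tr}K^{-1}=((1+s)^2-4|\gamma|^2)^{-1/2}$. With $x=\gamma z$, equations (3) read $2x=(1+s)k-1$ and $sk=r$. Solving them gives
$$k=1-r+2x,\qquad |z|^2=\frac{xk^2}{1+x},\qquad \eta^2=\frac{(r-x)(1-r+x)}{k^2}.$$
The bulk corresponds to $(r-1)_+<x<r$. It is the annulus
$$(r-1)_+^3/r<|z|^2<r(1+r),$$
as in [3, 1, 6]. Since $\pi r\rho=dx/d|z|^2$, the scale of the overlap law is
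$$\mu=\frac{(r-x)(1-r+x)\,\big(k+4x(1+x)\big)}{r\,k\,(1+x)^2}.$$

### 5.2 Lags comparable with the length of the series

For $\beta>0$ the operator $\mathsf a$ is nilpotent. Let $M=\lceil1/\beta\rceil$. Splitting $D$ into Jordan blocks gives
$$\operatorname{tr}\log K=(1-(M-1)\beta)\log d_M+(M\beta-1)\log d_{M-1},$$
where $d_0=d_1=1$ and $d_j=(1+\alpha^2s)d_{j-1}-\alpha^2|\gamma|^2d_{j-2}$. So (3) is an explicit algebraic system. Let $s_{\rm ext}$ be the radius predicted in [1], defined by
$$\sum_{j=1}^{M-1}(\alpha r/s_{\rm ext})^{2j}(1-j\beta)=r .$$

**Proposition 6.** *For $0<\beta<1$ and every $r>0$, we have $\Omega=\{0<|z|<s_{\rm ext}\}$.*

*Proof.* The operator $\mathsf b=\mathsf a(1-\gamma\mathsf a)^{-1}$ satisfies
$$\operatorname{tr}\mathsf b=0,\qquad |\gamma|^2\operatorname{tr}|\mathsf b|^2=\sum_{j=1}^{M-1}(\alpha|\gamma|)^{2j}(1-j\beta),\qquad \operatorname{tr}\log K=\operatorname{tr}\log(1+\eta^2|\mathsf b|^2).$$
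If $0\ne z\notin\Omega$, then (22) of Appendix B gives $\gamma=r/z$ and $|z|\ge s_{\rm ext}$.

Conversely, let $|z|\ge s_{\rm ext}$, and put $\gamma_0=r/z$ and $s_0=|\gamma_0|^2$. The function $\operatorname{tr}\log K+2\operatorname{Re}(\gamma z)-rs/s_0$ is concave on $\{|\gamma|^2\le s\}$. In the coordinates $(\gamma,\eta^2)$, at the point $(\gamma_0,0)$, its $\gamma$-derivative vanishes and its $\eta^2$-derivative is non-positive. So this point is its maximum, and
$$\Psi(z,s)\le\Psi(z,s_0)+O((s-s_0)^2).$$
By convexity in $\log s$, the value $s_0$ minimizes $\Psi(z,\cdot)$, with maximizer $\gamma_0$ on the boundary. Lemma 1 then excludes $z\in\Omega$. ∎

In particular, the limiting density has no inner hole when $\beta>0$, even for $r>1$.

## 6 Conclusions

For complex Gaussian data and any $A$ satisfying (1), the equation of [1] determines the whole bulk law of an eigenvalue and its condition number. The matrix $A$ enters only through the density $\rho$ and the scale $\mu$. For lagged correlation matrices this gives a null distribution of condition numbers at every relative depth $\beta<1$.

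The results concern the one-point law. We have not treated real or non-Gaussian data, the scaling at the edge, or the weighted density $O_N$ outside the bulk. Formula (12) holds at every $z\ne0$ and could serve as a starting point for the last two questions.

## Appendix A. Validity of the counting formula

*Simple eigenvalues.* Let $j=\min(N,\operatorname{rank}A)$. For any $T\times N$ matrix $X'$, the characteristic polynomial of $XAX'$ is $\lambda^{N-j}$ times a monic polynomial of degree $j$. The discriminant of the latter is a non-zero polynomial in $(X,X')$, because $XAX'$ can be any matrix of rank $j$. It therefore does not vanish identically on the real form $X'=X^*$. So the non-zero eigenvalues are almost surely simple, and they have $q>0$.

*No mass at $q=1$.* In this case $Y$ and $Y^*$ share an eigenvector $R$ with eigenvalue $z\ne0$. Fix $R=e_1$, and let $X_1$ consist of the last $N-1$ rows of $X$. Then $X_1Au=X_1A^*u=0$ and $Au\ne0$.

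If $Au$ and $A^*u$ are independent, these conditions have real codimension $4(N-1)$. Otherwise $A^*u=(\bar z/z)Au$. By (2), $u$ then lies in a one-parameter union of proper complex subspaces, so the total codimension is at least $2(N-1)+1$. Both numbers exceed the real dimension of the projective space of $R$. The semialgebraic set of such $X$ is therefore null.

*The delta function.* Let $\psi$ be a Schwartz function on $\mathbb C^{2T}$. The image of $\psi\,dw$ under $\mathcal Q$ has Fourier transform $\int\psi\,e^{iw^*\Xi(\theta)w}dw$. For $T\ge T_0$, apply Parseval's identity in seven of the complex eigendirections from (13). Each direction gains a factor $|\theta|^{-1}$, so the transform is bounded by $(1+|\theta|)^{-7}$ times a Schwartz seminorm of $\psi$.

The image thus has a continuous density, which depends continuously on $\psi$. Its value at $\mathbf z$ is a positive functional of $\psi$, hence a measure on $\{\mathcal Q=\mathbf z\}$. This measure is what $\delta(\mathcal Q-\mathbf z)\,dw$ denotes.

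*Passage to $Y$.* The entries of $[u,y]^*E$ are components of $\mathcal Q(w)$ and their conjugates. At $\mathcal Q=\mathbf z$ its determinant is $|z|^2(1-q)\ne0$. Hence $(\det\Gamma)^{-1}=O(\|w\|^4)$ when $\mathcal Q(w)$ is near $\mathbf z$, locally uniformly in $(z,q)$.

Take the conditional density of $X_2E$ given $w$, weighted by any polynomial in $X,\bar X$. Multiply it by the density of $w$ and by a smooth cutoff in $\mathcal Q(w)$ around $\mathbf z$. By the bound on $\Gamma$, the product is a Schwartz function of $w$, continuous in all parameters. It follows that the $\mathcal V^\perp$-component of $Y-z$ has polynomially weighted densities near $0$. They are jointly continuous in the argument, in $(z,q)$ and in the coefficients of the weight.

Now apply (10) to $W=Y+\epsilon W_0$, where $W_0$ is independent of $Y$ and has a smooth, radial, compactly supported density. The integral in (10) is an average of these weighted densities, with the argument and the weight shifted by $O(\epsilon)$. So it converges locally uniformly as $\epsilon\to0$. The intensity, tested against $C_c((\mathbb C\setminus\{0\})\times(0,1))$, converges by simplicity of the eigenvalues and bounded convergence. This proves (10) for $Y$, with $\mathcal P$ continuous.

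## Appendix B. The mass of the bulk

We work with $\mathsf a$ and prove $\int_\Omega\rho\ge\min(1,\operatorname{rk}\mathsf a/r)$. A related absolute continuity theorem for additive circular noise is in [22]. We use two standard facts.

1. The functional $\operatorname{tr}\log|\cdot|$ is additive over products of affiliated operators with $\operatorname{tr}\log^+|\cdot|<\infty$. An operator in this class with $\operatorname{tr}\log|\cdot|>-\infty$ is invertible in the class. The function $\lambda\mapsto\operatorname{tr}\log|\mathsf a-\lambda|$ is subharmonic [20].
2. For a locally semiconcave function, any selection of supergradients is differentiable almost everywhere. Its derivative is the absolutely continuous part of the distributional Hessian, and the singular part is non-positive (Alexandrov's theorem; see [21]).

*The potential.* For $z\neq0$ let $\mathcal U(z)=\inf_{s>0}\Psi(z,s)$. The choice $\gamma=\sqrt s\,\bar z/(2|z|)$ gives $K\ge\frac12(1+s\mathsf a^*\mathsf a)$, so
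$$\Psi(z,s)\ge\operatorname{tr}\log(1+s\mathsf a^*\mathsf a)-\log2+\sqrt s\,|z|-r\log s .$$
The infimum is thus attained, and locally in $z$ the minimizers stay in a compact subset of $(0,\infty)$. For $0\le\nu<\min(r,\operatorname{rk}\mathsf a)$, the first term is at least $\nu\log s-C_\nu$. Therefore
$$\mathcal U(z)\ge2(r-\nu)\log|z|-C_\nu .\tag{21}$$

By (2), $F$ is strongly concave in $\gamma$, locally uniformly in $s$. So $\Psi(\cdot,s)$ has a Lipschitz gradient, and $\partial_z\Psi$ is the maximizing $\gamma$. Hence $\mathcal U$ is locally semiconcave. Choose an optimal pair $(\gamma(z),s(z))$ for each $z$. By fact 2,
$$\partial_z\partial_{\bar z}\,\mathcal U\le(\partial_{\bar z}\gamma)\,d^2z$$
as measures, with the pointwise derivative on the right. On $\Omega$ this derivative is $\pi r\rho$, by Lemma 1. We show that it vanishes almost everywhere else.

*Points outside the bulk.* Let $0\ne z\notin\Omega$. Then $s=|\gamma|^2$, since an interior optimal pair would solve (3).

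The function $s'\mapsto\Psi(z,s')+r\log s'$ is concave, being a partial maximum of a concave function. It lies above $\mathcal U(z)+r\log s'$ and touches it at $s$. Its supergradient at $s$ is therefore $r/s$. So $(\gamma,s)$ maximizes
$$\operatorname{tr}\log K(\gamma',s')+2\operatorname{Re}(\gamma'z)-rs'/s\qquad\text{over }|\gamma'|^2\le s'.$$
The maximum is finite, so $\mathsf b=\mathsf a(1-\gamma\mathsf a)^{-1}$ exists by fact 1.

Comparison with $(\gamma,s+x)$ gives $\operatorname{tr}\log(1+x|\mathsf b|^2)\le rx/s$. Letting $x\downarrow0$ yields $\operatorname{tr}|\mathsf b|^2\le r/s$. Comparison with $(\gamma+h,|\gamma+h|^2)$ gives
$$\operatorname{tr}\log|1-h\mathsf b|^2\le-2\operatorname{Re}\big(h(z-r/\gamma)\big)+O(|h|^2).$$
By $\log x\le x-1$, the left side is also at most $-2\operatorname{Re}(h\operatorname{tr}\mathsf b)+O(|h|^2)$. It is subharmonic near $h=0$ and vanishes there. The two linear terms must therefore agree, since otherwise its mean over small circles would be negative. We have shown
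$$z=\frac r\gamma+\operatorname{tr}\mathsf b,\qquad |\gamma|^2\operatorname{tr}|\mathsf b|^2\le r .\tag{22}$$

For two such points, $\mathsf b'-\mathsf b=(\gamma'-\gamma)\mathsf b\mathsf b'$, and so
$$z'-z=(\gamma'-\gamma)\Big(\operatorname{tr}\mathsf b\mathsf b'-\frac r{\gamma\gamma'}\Big).$$
Let $z$ be a density point of $\mathbb C\setminus\Omega$ at which $\gamma$ is differentiable, and let $z'\to z$ within that set. Then $\mathsf b'\to\mathsf b$ in $L^1$, and $\mathsf b'$ stays bounded in $L^2$. The convergence is therefore also weak in $L^2$, and the bracket has a limit $c_0$. The real differential of $\gamma$ at $z$ satisfies $c_0\,d\gamma=dz$. Hence $\partial_{\bar z}\gamma=0$.

*The flux.* Let $\bar{\mathcal U}(t)$ be the mean of $\mathcal U$ on the circle $|z|=e^t$. Integrating over an annulus gives, for almost all $t_1<t_2$,
$$\bar{\mathcal U}'(t_2)-\bar{\mathcal U}'(t_1)\le2r\int_\Omega\rho .$$
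By (21) with $\nu=0$, the essential upper limit of $\bar{\mathcal U}'$ at $+\infty$ is at least $2r$. By (21) with general $\nu$, its essential lower limit at $-\infty$ is at most $2(r-\nu)$. Hence $\int_\Omega\rho\ge\nu/r$ for every $\nu<\min(r,\operatorname{rk}\mathsf a)$. ∎
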